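# EXACT ALMOST SURE RATES FOR M-ESTIMATORS IN VARYING DEGREE POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62G08; secondary 62G20, 62G35, 42C05.

*Key words and phrases.* Polynomial regression, M-estimator, quantile regression, almost sure convergence, Sobolev norm, Jacobi polynomials.

## SUMMARY

A regression function is estimated by a polynomial M-estimator with $p$ terms. The design is beta$(a,b)$, and the errors are iid and independent of it. Under regularity conditions on the objective function, we find the squared error in weighted Sobolev norms, with its exact constant, almost surely and uniformly over $p\ge n^\nu$, for any fixed $\nu>0$. Put $h=\max(a,b,1/2)$.

Suppose first that the estimator is confined to a Sobolev ball of order $\ell>h$ with the regression function in its interior. Then the objective function need not be convex or smooth, two moments of the score suffice, and $p$ has no upper limit. Strong consistency in the norm of the ball holds if and only if $p^{2\ell+1}/n\to0$.

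For the unconstrained estimator we assume a convex objective function, a score with all moments, errors with some positive moment, and a sufficiently smooth regression function. The exact rate then holds while $p^{2h}\le c\,n(\log n)^{2h-1}$ and $p\le n^{1-\nu}$. If $h>1/2$ and the error density has bounded variation, this limit is best possible apart from the constant. For quantile regression with a uniform design, it raises the permitted number of terms from about $n^{1/3}$ to the order $(n\log n)^{1/2}$.

## 1. Introduction.

Let the data follow the model

$$y_t=g^o(x_t)+e_t,\qquad 1\le t\le n,$$

where the $x_t$ are iid with the beta$(a,b)$ distribution $\mu$, and the $e_t$ are iid and independent of the $x_t$. We estimate $g^o$ by a polynomial that minimizes

$$\sum_{t=1}^n\rho[y_t-g(x_t)].\tag{1.1}$$

We ask how large the error is along almost every sample path, and how fast the degree may grow.

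Let $\varphi_j$ be the Jacobi polynomial of degree $j-1$, orthonormal for $\mu$, and let $\mathcal P_p$ be the span of $\varphi_1,\dots,\varphi_p$. For $g=\sum\theta_j\varphi_j$ put

$$\|g\|_{2\ell}^2=\sum_{j\ge1}j^{2\ell}\theta_j^2 .$$

Cox (1988) identifies these norms with weighted Sobolev norms. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, $\Pi_p$ for the projection on $\mathcal P_p$, and $g_p^o=\Pi_pg^o$. Also put

$$h=\max(a,b,1/2),\qquad h_0=\min(a,b,1/2).$$

Let $\hat g_{n,p}$ be any minimizer of (1.1) over $\mathcal P_p$, and let $\hat g^B_{n,p}$ be any minimizer over

$$\Theta_p=\{g\in\mathcal P_p:\|g\|_{2\ell}\le B\}.$$

The second estimator is that of Wolfinger and Gallant (1989), whose Theorem 3.4 bounds $\|\hat g^B_{n,p}-g^o\|_{2\ell}$ almost surely when $\ell\ge h+1/2$. Their bound is much slower than the mean square rate that Cox obtains for least squares. Later work on sieves, such as Shen and Wong (1994), gives faster rates in probability, without constants.

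For unconstrained least squares, Newey (1997) requires $p^{2h+1}/n\to0$. Cohen, Davenport, and Leviatan (2013), Belloni et al. (2015), and Chen and Christensen (2015) relax this to $p^{2h}\log n/n\to0$. Saumard (2012) finds the exact constant in probability for least squares with localized bases. In the other direction, Adcock, Platte, and Shadrin (2019) and Xu and Zhang (2024) show that, for $h>1/2$, least squares is exponentially ill conditioned once $p^{2h}$ exceeds $n$ by a power of $n$.

For nonlinear estimators the extra factor of $p$ has remained. The leverage condition of Yohai and Maronna (1979) amounts here to $p^{2h+1}/n\to0$. For polynomial quantile regression with a uniform design, Belloni et al. (2019) require $p^3\log^2n/n\to0$. Portnoy (1984) and Cattaneo, Feng, and Shigida (2024) allow faster growth. The former does so for designs whose linear combinations do not concentrate on a few observations, and the latter for locally supported bases. Polynomials have neither property.

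We now describe our results. Let $\psi=\rho'$, let $\kappa$ be the derivative of $\mathcal E\psi(e+u)$ at $u=0$, and put $\sigma^2=\mathcal E\psi^2(e)/\kappa^2$. Define

$$Q_\ell(n,p)=\frac{\sigma^2p^{2\ell+1}}{(2\ell+1)\,n}+\|g^o-g^o_p\|_{2\ell}^2 .$$

The symbol $\sim$ means that the ratio tends to one, and $\approx$ that it is bounded away from zero and infinity. Fix a small $\nu>0$. Under Assumptions S1–S3 below, if $\ell>h$ and $\|g^o\|_{2\ell}<B$, we prove that

$$\|\hat g^B_{n,p}-g^o\|_{2\ell}^2\sim\min\{Q_\ell(n,p),\ B^2-\|g^o\|_{2\ell}^2\}\quad\text{a.s.}\tag{1.2}$$

uniformly over all $p\ge n^\nu$. For convex $\rho$, under the moment and smoothness conditions S1, S2, S4, and P1, we prove that

$$\|\hat g_{n,p}-g^o\|_{2\ell}^2\sim Q_\ell(n,p)\quad\text{a.s.}\tag{1.3}$$

for every $\ell\ge0$ with $\|g^o\|_{2\ell}<\infty$. This holds uniformly over $n^\nu\le p\le n^{1-\nu}$ with $p^{2h}\le c_0n(\log n)^{2h-1}$. When $h>1/2$, this range for nonlinear estimators extends beyond the one cited above for least squares. If in addition the error density has bounded variation, the estimator diverges once $c_0$ is replaced by a large constant.

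REMARK 1.1. Because the results are uniform in $p$, the degree may be chosen from the data. They concern one regressor and objective functions of the residual, which include least squares, maximum likelihood, and M-estimators in this model. Wolfinger and Gallant allow a more general objective function under high-level conditions, and Belloni et al. (2019) allow heteroscedasticity and several regressors. We do not treat these extensions, nor the unconstrained estimator with nonconvex $\rho$.

Two cases show the size of the gain.

EXAMPLE (M-estimator). Take $\rho(u)=\log\cosh(u/2)$, with nondegenerate errors satisfying $\mathcal E\psi(e)=0$. Let $\ell>h$ and $\|g^o\|_{2\ell}<B$. If $p_n\approx n^\alpha$ with $\alpha>0$, then $\hat g^B_{n,p_n}$ is strongly consistent in $\|\cdot\|_{2\ell}$ exactly when $\alpha<1/(2\ell+1)$. For $\ell=1$ and $h=1/2$ this limit is $1/3$, where Wolfinger and Gallant reach $2/13$.

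If $\|g^o\|_{2m}<\infty$ for some $m>\ell$ and $p_n\sim c\,n^{1/(2m+1)}$, then

$$n^{2(m-\ell)/(2m+1)}\|\hat g^B_{n,p_n}-g^o\|^2_{2\ell}\to\frac{\sigma^2c^{2\ell+1}}{2\ell+1}\quad\text{a.s.}\tag{1.4}$$

This is Cox's rate, attained almost surely and without a logarithm. For $m=3$, $\ell=2$, and $h=1/2$, the error is of order $n^{-1/7}$ with no moment condition on the errors. The earlier bound, with eight moments, is about $n^{-11/244}$.

EXAMPLE (Quantile regression). Take $\rho(u)=u[\tau-1(u<0)]$ and a uniform design. Suppose the errors have $\tau$-quantile zero, some positive moment, and a bounded density that is positive and Hölder continuous at zero. If $g^o$ is Hölder of order $s>1/2$, then (1.3) holds for $n^\nu\le p\le(c_0n\log n)^{1/2}$. In particular $p_n\approx n^{1/(2s+1)}$ gives

$$\|\hat g_{n,p_n}-g^o\|=O(n^{-s/(2s+1)})\quad\text{a.s.}\tag{1.5}$$

Belloni et al. (2019) obtain this rate in probability for $s>1$.

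Section 2 lists the assumptions and Section 3 states the results. Section 4 treats the examples, and Section 5 proves the theorems. The polynomial inequalities are proved in the Appendix.

## 2. The assumptions.

Assumptions S1–S4 concern the objective function, and Assumptions P1–P2 concern the polynomial approximation. Each theorem uses only some of them. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $p$.

ASSUMPTION S1. $\rho(u)=\int_0^u\psi$ with $\psi$ right continuous. There is a nondecreasing function $V$ such that, for all $u<u'$,

$$|\psi(u')-\psi(u)|\le V(u')-V(u)\le C(1+u'-u),$$

$$\mathcal E[V(e+u')-V(e+u)]\le C(u'-u).$$

ASSUMPTION S2. $0<\mathcal E\psi^2(e)<\infty$. For some $\kappa>0$ and $0<\alpha\le1/2$,

$$\mathcal E\psi(e+u)=\kappa u+O(|u|^{1+\alpha})\quad\text{as }u\to0 .$$

ASSUMPTION S3. $\mathcal E[\rho(e-u)-\rho(e)]>0$ for $u\ne0$.

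ASSUMPTION S4. The function $\rho$ is convex, $\psi(e)$ has moments of all orders, and $\mathcal E|e|^r<\infty$ for some $0<r\le2$.

REMARK 2.1. Assumption S1 holds for any Lipschitz $\psi$, and it permits jumps when the errors have a bounded density. Together S1 and S2 give

$$|\mathcal E\psi(e+u)-\kappa u|\le C|u|\min(1,|u|)^\alpha\quad\text{for all }u.\tag{2.1}$$

For convex $\rho$ they also imply S3.

ASSUMPTION P1. Either $\|g^o\|_{2m}<\infty$ for some $m>h$, or $g^o$ is Hölder of some order $s>h-h_0$ on $[0,1]$.

ASSUMPTION P2. For constants $\nu>0$ and $0<c_0\le1$,

$$n^\nu\le p\le n^{1-\nu},\qquad p^{2h}\le c_0\,n(\log n)^{2h-1}.$$

REMARK 2.2. If $h>1/2$ and $\nu$ is small, the bound $p\le n^{1-\nu}$ is redundant. A statement made "a.s. uniformly" holds on one event of probability one, with error terms that are uniform over the stated values of $p$ and over the choice of minimizer.

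## 3. Statement of the main results.

We work on a partition adapted to the degree. Write $x=\sin^2(\vartheta/2)$ with $0\le\vartheta\le\pi$. Let $N$ be the least power of two with $N\ge Mp$, where $M\ge4\pi$ depends only on $a,b$ and is fixed in the Appendix. Cut $[0,\pi]$ into $N$ equal intervals, and call their images $I_1,\dots,I_N$ the *cells*. Put

$$\mu_k=\mu(I_k),\qquad n_k=n\mu_k,\qquad w_k=p^{2h}\mu_k,\qquad \bar k=\min(k,N+1-k).$$

Since $\mu_k\approx N^{-1}(k/N)^{2a-1}[(N+1-k)/N]^{2b-1}$, we have

$$w_k\ge c\,\bar k^{2h-1},\qquad \mu_k\le Cp^{-2h_0},\qquad \mu_i\le C(1+|k-i|)^D\mu_k,\tag{3.1}$$

where $D=1+|2a-1|+|2b-1|$. Let $|v|_k$ and $[v]_k$ denote the supremum and infimum of $|v|$ on $I_k$. Let $K_p(x,x')=\sum_{j\le p}\varphi_j(x)\varphi_j(x')$.

LEMMA 3.1. *Let $x\in I_k$, $x'\in I_i$, and $v\in\mathcal P_p$.*

(i) *For all integers $j\ge1$,*

$$|K_p(x,x')|\le\frac{C(\mu_k\mu_i)^{-1/2}}{1+|k-i|},\qquad K_{jp}(x,x)\le\frac{Cj^{2h}}{\mu_k}.$$

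*In particular $\|v\|_\infty\le Cp^h\|v\|$.*

(ii) *There is a constant $C_1$ with $|v|_k\le C_1\max_i\,[v]_i(1+|k-i|)^{-D-2}$. Hence, for $\eta\ge0$,*

$$\sum_k\mu_k|v|_k^2\le C\|v\|^2,\qquad \int(|v|-C_1\eta)_+\,d\mu\le C\sum_k\mu_k([v]_k-\eta)_+ .$$

(iii) *If $1\le L\le p$ and $[v]_k\le1$ for all but at most $L$ cells, then $\|v\|_\infty\le2e^{8L}$.*

PROOF. See the Appendix. ∎

LEMMA 3.2. *If $m>h$, then $|g-\Pi_pg|_k\le C\|g\|_{2m}\,p^{-m}\mu_k^{-1/2}$. Under Assumption P1 there is $0<\gamma\le1$ such that*

$$|g^o-g_p^o|_k\le Cp^{-\gamma}w_k^{-1/2}\le Cp^{-\gamma}.$$

PROOF. By the Cauchy–Schwarz inequality and Lemma 3.1(i), the terms of $g$ with index in $(2^jp,2^{j+1}p]$ contribute at most $C\|g\|_{2m}(2^jp)^{-m}2^{jh}\mu_k^{-1/2}$ on $I_k$. Summing over $j$ proves the first claim and settles the first case of P1.

In the Hölder case, Jackson's theorem and (3.1) give $v\in\mathcal P_p$ with $|g^o-v|_k\le Cp^{-s}\le Cp^{-s-h_0}\mu_k^{-1/2}$. By Lemma 3.1(i), $\Pi_p(g^o-v)$ obeys the last bound with an extra factor $\log N$. Take $\gamma<s-h+h_0$. ∎

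The linear approximation to the estimation error is

$$z=z_{n,p}=\frac1n\sum_{t=1}^n\zeta_tK_p(\cdot,x_t),\qquad \zeta_t=\psi(e_t)/\kappa .$$

LEMMA 3.3. *Under Assumption S2, for all $\ell\ge0$ and $\nu>0$,*

$$\|z\|_{2\ell}^2\sim\frac{\sigma^2p^{2\ell+1}}{(2\ell+1)n}\quad\text{a.s. uniformly in }p\ge n^\nu.$$

PROOF. Write

$$Y_{n,p}=n^2\|z\|^2=\sum_t\zeta_t^2K_p(x_t,x_t)+U_{n,p}.$$

The Darboux formula (Szegő, 1975, Theorem 8.21.8) shows that $K_p(x,x)/p$ converges on $(0,1)$, say to $K_*(x)$. By Lemma 3.1(i) it is dominated by the $\mu$-integrable function $Cx^{-(a-1/2)_+}(1-x)^{-(b-1/2)_+}$, so $\int K_*\,d\mu=1$. Apply the strong law to $\zeta_t^2K_*(x_t)$ and to $\zeta_t^2\sup_{p\ge p_0}|K_p(x_t,x_t)/p-K_*(x_t)|$, and let $p_0\to\infty$. The diagonal sum is thus $\sim\sigma^2np$.

The off-diagonal sum $U_{n,p}$ is a martingale in $n$ with variance at most $2\sigma^4n^2p$. For $\eta>0$, Doob's inequality gives

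$$P\Big(\max_{n<2^{j+1}}|U_{n,p}|>\eta2^jp\Big)\le C/(\eta^2p).$$

This is summable over $j$ and over the grid points $p=\lceil(1+\eta)^i\rceil\ge2^{j\nu/2}$. Since $Y_{n,p}$ is nondecreasing in $p$ and $\eta$ is arbitrary, $Y_{n,p}\sim\sigma^2np$ uniformly in $p\ge n^\nu$.

As $\nu$ is also arbitrary, monotonicity gives $\max_{j\le p}|Y_{n,j}-\sigma^2nj|=o(np)$. Now sum $n^2\|z\|_{2\ell}^2=\sum_{j\le p}j^{2\ell}(Y_{n,j}-Y_{n,j-1})$ by parts. ∎

For $g\in\mathcal P_p$ write $f=g-g^o$. A *score at $g$* is a sequence $\{\psi_t\}$ in which $\psi_t$ lies between the left and right limits of $\psi$ at $y_t-g(x_t)$. Given a score, put

$$R_k(v)=\frac1n\sum_{x_t\in I_k}[\psi_t-\psi(e_t)]v(x_t)+\kappa\int_{I_k}fv\,d\mu .$$

Define $R\in\mathcal P_p$ by $\kappa\langle R,v\rangle=\sum_kR_k(v)$ for $v\in\mathcal P_p$, and let $T=g_p^o+z+R$. Then

$$\frac1n\sum_{t=1}^n\psi_tv(x_t)=\kappa\langle T-g,v\rangle,\qquad v\in\mathcal P_p.\tag{3.2}$$

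THEOREM 3.4. *Let Assumptions S1, S2, and P1 hold, and put $\epsilon=\gamma\nu/5$. For each $0<\eta<1$,*

$$\|R\|\le[C\eta^\alpha+o(1)]\,(\|f\|+\sqrt{p/n})$$

*with $C$ independent of $\eta$. This holds a.s. uniformly over $p$ satisfying P2, over $g\in\mathcal P_p$ with*

$$\|f\|_\infty\le n^\epsilon,\qquad\mu\{|f|>\eta\}\le n^{\epsilon-1},\tag{3.3}$$

*and over scores at $g$.*

COROLLARY. *In the setting of Theorem 3.4, let $g=g_{n,p}$ satisfy (3.3) eventually for every $\eta$. Suppose also that*

$$\|g-g_p^o\|\le\|T-g_p^o\|+o(\sqrt{p/n}).$$

*Then $\|T-g^o\|_{2\ell}^2\sim Q_\ell(n,p)$ for every $\ell\ge0$ with $\|g^o\|_{2\ell}<\infty$.*

PROOF. By Lemma 3.3, $\|f\|\le\|g^o-g_p^o\|+C\sqrt{p/n}+\|R\|$. Theorem 3.4 then gives $\|R\|=o(\|g^o-g_p^o\|+\sqrt{p/n})$. Since $p^\ell\|g^o-g_p^o\|\le\|g^o-g_p^o\|_{2\ell}$, it follows that

$$\|R\|_{2\ell}\le p^\ell\|R\|=o(Q_\ell^{1/2}).$$

Apply Lemma 3.3 to $\|T-g^o\|_{2\ell}^2=\|z+R\|_{2\ell}^2+\|g^o-g_p^o\|_{2\ell}^2$. ∎

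THEOREM 3.5. *Let Assumptions S1–S3 hold, let $\ell>h$ and $\|g^o\|_{2\ell}<B$, and let $\nu>0$. Then*

$$\|\hat g^B_{n,p}-g^o\|_{2\ell}^2\sim\min\{Q_\ell(n,p),\ B^2-\|g^o\|_{2\ell}^2\}$$

*a.s. uniformly in $p\ge n^\nu$. In particular, for a sequence $p_n\ge n^\nu$, the error tends to zero a.s. if and only if $p_n^{2\ell+1}/n\to0$.*

THEOREM 3.6. *Let Assumptions S1, S2, S4, and P1 hold, and let $\nu>0$. There is $c_0>0$ such that, for every $\ell\ge0$ with $\|g^o\|_{2\ell}<\infty$,*

$$\|\hat g_{n,p}-g^o\|_{2\ell}^2\sim Q_\ell(n,p)$$

*a.s. uniformly over $p$ satisfying P2.*

THEOREM 3.7. *Let $h>1/2$, let $\rho$ be convex with $\rho(u)\to\infty$ as $|u|\to\infty$, and let the errors have a density of bounded variation. There is $C_0$, depending only on $a$ and $b$, with the following property. If $p_n\le n$ and*

$$p_n^{2h}\ge C_0\,n(\log n)^{2h-1},$$

*then with probability tending to one some minimizer satisfies $\|\hat g_{n,p_n}-g^o\|>n$.*

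We do not determine the best values of $c_0$ and $C_0$.

## 4. Application to the examples.

For $\rho(u)=\log\cosh(u/2)$, the function $\psi(u)=\frac12\tanh(u/2)$ is bounded and has two bounded derivatives. Thus S1 holds with $V(u)=u/4$, and S2 holds with $\kappa=\frac14\mathcal E\,\mathrm{sech}^2(e/2)$. Assumption S3 follows from convexity. Theorem 3.5 now gives the consistency claim. It also gives (1.4), because $\|g^o-g_p^o\|_{2\ell}^2=o(p^{2\ell-2m})$.

For quantile regression take $V=\psi=\tau-1(u<0)$, and let $\phi$ be the error density. Then $\mathcal E\psi(e+u)=\int_{-u}^0\phi$, so S1 and S2 hold with

$$\kappa=\phi(0),\qquad\sigma^2=\tau(1-\tau)/\phi(0)^2 .$$

Assumption S4 holds because $\psi$ is bounded. For a uniform design $h=1$ and $h_0=1/2$, so P1 holds when $s>1/2$. The choice $p_n\approx n^{1/(2s+1)}$ then satisfies P2 eventually, and Jackson's theorem gives $\|g^o-g_p^o\|=O(p^{-s})$. Thus (1.5) follows from Theorem 3.6.

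REMARK 4.1. Theorem 3.5 covers least squares whenever the errors have mean zero and finite positive variance. It also covers maximum likelihood with Cauchy or Student errors, where $\rho$ is not convex. In that case S3 is the information inequality and $\sigma^2$ is the reciprocal of the Fisher information.

## 5. Proof of main theorems.

Theorem 3.4 comes from linearizing the score one cell at a time. On a single cell, the relevant polynomials have metric entropy of order $\log^2n$, whatever their degree. Theorem 3.5 combines this with a compactness argument of the type used by Jennrich (1969).

For Theorem 3.6 we must first show that the unconstrained estimator satisfies (3.3). We construct an exact solution of a modified problem and compare the estimator with it, in the spirit of the witness constructions of Wainwright (2009). Theorem 3.7 uses a variant of the large polynomials of Adcock, Platte, and Shadrin (2019) and Xu and Zhang (2024), together with equivariance.

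We begin with two lemmas.

LEMMA 5.1. *Assume S1. Let $J$ be differentiable, and let $g$ minimize $n^{-1}\sum_{t\in\mathcal T}\rho[y_t-g(x_t)]+J(g)$ over a compact convex set $\mathcal C\subset\mathcal P_p$. Then there is a score at $g$ such that*

$$n^{-1}\sum_{t\in\mathcal T}\psi_tv(x_t)\le J'(g)v\quad\text{for all }v\in\mathcal C-g.$$

PROOF. For each such $v$, the one-sided derivative in the direction $v$ is nonnegative. It equals $J'(g)v-n^{-1}\sum\psi_tv(x_t)$ for some score depending on $v$. The scores form a compact convex set, so the minimax theorem supplies one score that serves for every $v$. ∎

Put $F_k=|f|_k$ and $\lambda_k=n_k^{-1/2}\log n$, and define

$$\Delta_k=\frac1{\mu_k}\int_{I_k}|f|\min(1,|f|)^\alpha d\mu+\lambda_k(F_k+F_k^2)^{1/2}+\lambda_k^2(1+F_k).$$

LEMMA 5.2. *Assume S1, S2, and P1. Almost surely, for all large $n$, the following hold for all $p\le n$, all $k$, and all $g\in\mathcal P_p$ with $\|g\|_\infty\le n$.*

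(i) *For $0\le\omega\le1$,*

$$\frac1n\sum_{x_t\in I_k}\{V[y_t-g(x_t)+\omega]-V[y_t-g(x_t)-\omega]\}\le C\mu_k(\omega+\lambda_k^2).$$

(ii) *For every score at $g$ and every $v\in\mathcal P_p$,*

$$|R_k(v)|\le C\mu_k\Delta_k|v|_k+n^{-3h-3}\|v\|_\infty .$$

PROOF. Let $A$ be a large constant. As a function of $\vartheta$, $g$ is a trigonometric polynomial with $j$th derivative at most $np^j$, and a cell has length at most $1/p$. Truncate the Taylor series after $O(\log n)$ terms and round the coefficients. This gives a nonrandom net of $\exp[O(\log^2n)]$ functions, one of which is within $n^{-A}$ of $g$ on $I_k$. Call that function $g_*$, and put $f_*=g_*-g^o$.

For iid variables with $|X_t|\le K$, Bernstein's inequality gives

$$\Big|\frac1n\sum X_t-\mathcal EX\Big|\le C\Big[\Big(\frac{\mathcal EX^2\log^2n}n\Big)^{1/2}+\frac{K\log^2n}n\Big]\tag{5.1}$$

outside an event of probability $\exp(-C'\log^2n)$. We can make $C'$ as large as we please by increasing $C$. By the Borel–Cantelli lemma, (5.1) eventually holds for all the variables used below at once.

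For (i), round $\omega+n^{-A}$ up to a multiple $\omega_*$ of $1/n$. The summand for $(g,\omega)$ is at most the summand for $(g_*,\omega_*)$. By S1, the latter is bounded, and its first two moments are at most $C\mu_k\omega_*$. Now use (5.1) and the identity $\mu_k\lambda_k^2=n^{-1}\log^2n$.

For (ii), let $\|v\|_\infty=1$, let $v_*$ be a net function for $v$, and take

$$X=1_{I_k}(x)\{\psi[e-f_*(x)]-\psi(e)\}v_*(x).$$

By S1,

$$|X|\le C(1+|f_*|_k)|v_*|_k,\qquad\mathcal EX^2\le C\mu_k(|f_*|_k+|f_*|_k^2)|v_*|_k^2 .$$

Its mean is controlled by (2.1). Hence (5.1) gives (ii), without the last term, for $g_*$, $v_*$, and the values $\psi[y_t-g_*(x_t)]$. Replacing these values by $\psi_t$ costs at most $C\mu_k\lambda_k^2|v|_k$, by (i) with $\omega=2n^{-A}$. Every other change in passing from $(g_*,v_*)$ to $(g,v)$ is at most $n^{-A/2}$ times a fixed power of $n$. ∎

PROOF OF THEOREM 3.4. By (3.1) and P2, for large $n$,

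$$\sum_kn_k^{-1}\le\frac{Cp^{2h}}n\sum_{k\le N}k^{1-2h}\le\frac{Cp\,(p+p^{2h-1})\log n}n\le p\,n^{-\nu/2}.\tag{5.2}$$

Lemma 5.2(ii), the Cauchy–Schwarz inequality, and Lemma 3.1 give

$$\|R\|^2\le C\sum_k\mu_k\Delta_k^2+o(p/n).$$

We bound the contributions of the three terms of $\Delta_k$ in turn.

By Jensen's inequality and (3.3), the first contributes at most

$$\int f^2\min(1,|f|)^{2\alpha}d\mu\le\eta^{2\alpha}\|f\|^2+n^{3\epsilon-1}=\eta^{2\alpha}\|f\|^2+o(p/n).$$

The second contributes at most $2n^{\epsilon-1}\log^2n\sum_kF_k$. Now $F_k\le Cp^{-\gamma}+|\Pi_pf|_k$, so Lemma 3.1(ii) and (5.2) give

$$\sum_kF_k\le Cp^{1-\gamma}+C\|f\|(np)^{1/2}n^{-\nu/4}.$$

Since $\epsilon<\min(\gamma\nu,\nu/4)$, this contribution is $o(\|f\|^2+p/n)$.

By (5.2), the third contributes at most $4n^{2\epsilon-\nu/2}(\log^4n)\,p/n=o(p/n)$. ∎

PROOF OF THEOREM 3.5. Write $\hat g=\hat g^B_{n,p}$ and $\Lambda=B^2-\|g^o\|_{2\ell}^2$. Assumption P1 holds with $m=\ell$. We fix a sample path and argue along an arbitrary sequence of degrees $p\ge n^\nu$, passing to subsequences as needed.

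By Lemma 3.2, the ball $\{g:\|g\|_{2\ell}\le B\}$ is compact in the supremum norm. On it, $\rho[e-f(x)]-\rho(e)$ is Lipschitz in $f$, with integrable constant $C(1+|\psi(e)|)$. The sample averages therefore converge a.s., uniformly on the ball. The limit is continuous, and by S3 it has its only minimum at $g^o$. Since $g_p^o\in\Theta_p$ tends uniformly to $g^o$, we obtain

$$\|\hat g-g^o\|_\infty\to0 .$$

Any sequence $g$ that is bounded in $\|\cdot\|_{2\ell}$ and tends to $g^o$ in $\|\cdot\|$ converges weakly in the former norm. It thus satisfies

$$\|g-g^o\|_{2\ell}^2=\|g\|_{2\ell}^2-\|g^o\|_{2\ell}^2+o(1).\tag{5.3}$$

Hence $\|\hat g-g^o\|_{2\ell}^2\le\Lambda+o(1)$, with equality if $\|\hat g\|_{2\ell}=B$.

Put $p_*=\lfloor n^{1/(\ell+h)}\rfloor$, so that $p_*^{2\ell}/n\to\infty$. After decreasing $\nu$, every $p$ in $[n^\nu,p_*]$ satisfies P2 with $c_0=1$.

Suppose first that $p\le p_*$. By Lemma 5.1 and (3.2), there is a score for which $\langle T-\hat g,g-\hat g\rangle\le0$ for all $g\in\Theta_p$. So $\hat g$ is the point of $\Theta_p$ nearest to $T$ in $\|\cdot\|$, and therefore $\|\hat g-g_p^o\|\le\|T-g_p^o\|$. The Corollary gives

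$$\|T-g^o\|_{2\ell}^2\sim Q_\ell,\qquad\|T-g^o\|^2\sim Q_0\to0 .$$

If $T\in\Theta_p$, then $\hat g=T$. The squared error is then $\sim Q_\ell$ and at most $\Lambda+o(1)$, as required. If $T\notin\Theta_p$, then $\|\hat g\|_{2\ell}=B$ and the squared error tends to $\Lambda$. In this case $\liminf Q_\ell\ge\Lambda$, by (5.3) applied to $T$ along any subsequence on which $Q_\ell$ is bounded.

Suppose next that $p>p_*$. Then $Q_\ell\to\infty$, and it suffices to show that $\|\hat g\|_{2\ell}=B$ eventually. If this fails, Lemma 5.1 gives a score at $\hat g$ with $\sum\psi_tv(x_t)=0$ for all $v\in\mathcal P_p$. Put $g=\Pi_{p_*}\hat g$, and use the cells belonging to $p_*$. By Lemma 3.2,

$$2|\hat g-g|_k\le\omega_k=Cp_*^{-\ell}\mu_k^{-1/2}=o(1),$$

so $g\to g^o$ uniformly. Form $T$ from the score $\psi[y_t-g(x_t)]$ at $g$. The difference between the two scores is controlled by Lemma 5.2(i). Together with (3.2), Lemma 3.1(ii), and (5.2), this gives

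$$\|T-g\|^2\le C\sum_k\mu_k(\omega_k^2+\lambda_k^4)=o(p_*/n).$$

The Corollary applies to $g$, and $\|T-g\|_{2\ell}\le p_*^\ell\|T-g\|$ is negligible. So $\|g-g^o\|_{2\ell}^2\sim Q_\ell(n,p_*)\to\infty$, which contradicts $\|g-g^o\|_{2\ell}\le2B$. ∎

PROOF OF THEOREM 3.6. By S2 and convexity, $\psi$ takes both signs. With S1, this gives

$$c|u|-C\le\rho(u)\le C(1+u^2).\tag{5.4}$$

In particular minimizers exist. Let $0<\delta<\gamma\nu$ be small. We shall choose $\delta$ first and $c_0$ afterwards. Put

$$\beta=\min\Big(\frac\alpha3,\frac1{2D}\Big),\qquad\xi=n^{-\beta\delta/2},\qquad H_k=\xi\,w_k^{\beta-1/2}\le C\xi .$$

Let $S$ be the union of the cells with $n_k<n^\delta$, and let $G$ be the union of the others. We write $k\in G$ for $I_k\subset G$. For large $n$ the middle cells lie in $G$, and $S$ is empty if $h=1/2$. Assumption P2 gives $n_k\ge w_k(\log n)^{1-2h}$, and hence

$$n^{-\beta\delta}n_k^{\beta-1/2}\le\xi(\log n)^hH_k.\tag{5.5}$$

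All statements below hold a.s. for large $n$, uniformly in $p$.

*Step 1: the linear term.* Let $z_G=n^{-1}\sum_{x_t\in G}\zeta_tK_p(\cdot,x_t)$, and put $d_k=1+\min_{i\in G}|k-i|$. Fix $x\in I_k$. By Lemma 3.1(i), $z_G(x)$ has variance at most $C/(n_kd_k)$, and its $t$th summand is at most $C|\zeta_t|(n_kn^\delta)^{-1/2}/d_k$ in absolute value.

Rosenthal's (1970) inequality states that, for independent centered variables and $j\ge2$,

$$\mathcal E\Big|\sum X_t\Big|^j\le C_j\Big[\Big(\sum\mathcal EX_t^2\Big)^{j/2}+\sum\mathcal E|X_t|^j\Big].$$

By (3.1), $d_k^D\ge cn^\delta/n_k$. Since $\beta D\le1/2$, we obtain for every $j\ge2/\delta$

$$\{\mathcal E|z_G(x)|^j\}^{1/j}\le C_j(n_kd_k)^{-1/2}\le C_jn^{-\beta\delta}n_k^{\beta-1/2}.$$

Take one point in each cell, and apply (5.5) and Markov's inequality with $j$ large. The Borel–Cantelli lemma gives $[z_G]_k\le\xi^{1/2}H_k$ for all $k$. By Lemma 3.1(ii) and (3.1),

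$$|z_G|_k\le C\xi^{1/2}H_k=o(H_k).$$

*Step 2: a modified problem.* Let

$$\mathcal C=\{g\in\mathcal P_p:|g-g^o|_k\le H_k\text{ for all }k\}.$$

Lemma 3.2 gives $|g_p^o-g^o|_k=o(H_k)$, so $\mathcal C$ is not empty. Let $\tilde g$ minimize

$$\frac1n\sum_{x_t\in G}\rho[y_t-g(x_t)]+\frac\kappa2\int_S(g-g^o)^2d\mu$$

over $\mathcal C$. Put $\tilde f=\tilde g-g^o$, and take the score given by Lemma 5.1. Define $R_G\in\mathcal P_p$ by $\kappa\langle R_G,v\rangle=\sum_{i\in G}R_i(v)$, and let $T_G=g_p^o+z_G+R_G$. As in (3.2),

$$\frac1n\sum_{x_t\in G}\psi_tv(x_t)-\kappa\int_S\tilde fv\,d\mu=\kappa\langle T_G-\tilde g,v\rangle,\qquad v\in\mathcal P_p.\tag{5.6}$$

The left side is nonpositive for $v\in\mathcal C-\tilde g$.

We claim that $T_G\in\mathcal C$. For $i\in G$ we have $F_i\le H_i$, and (5.5) gives

$$\lambda_i\le(\log n)\,n^{-\beta\delta}n_i^{\beta-1/2}\le H_i .$$

Because $\alpha\le1/2$ and $(1+\alpha)(1/2-\beta)\ge1/2$, it follows that

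$$\Delta_i\le CH_i^{1+\alpha}\le C\xi^{1+\alpha}w_i^{-1/2}.$$

Apply Lemma 5.2(ii) with $v=K_p(x,\cdot)$ for $x\in I_k$, and use Lemma 3.1(i). The result is

$$|R_G|_k\le C\xi^{1+\alpha}w_k^{-1/2}\sum_i\frac1{1+|k-i|}+Cn^{-h-2}=o(H_k).$$

With Step 1, this proves the claim. Taking $v=T_G-\tilde g$ in (5.6) now shows that $T_G=\tilde g$. Thus

$$\|\tilde f\|_\infty\le C\xi,\qquad\frac1n\sum_{x_t\in G}\psi_tv(x_t)=\kappa\int_S\tilde fv\,d\mu\quad\text{for all }v\in\mathcal P_p.\tag{5.7}$$

*Step 3: the sparse cells.* We first show that, for a constant $C_2$ depending only on $a$, $b$, and $r$,

$$n\mu(S)+\sum_{x_t\in S}(1+e_t^2)\le Cn^{C_2\delta}.\tag{5.8}$$

We may assume $h>1/2$. A cell in $S$ has $\bar k\le Cn^{\delta/(2h-1)}\log n$. By (3.1), $S$ is therefore contained in

$$S_n^*=\{x:\min(\mu[0,x],\mu[x,1])\le n^{C_3\delta-1}\}$$

for some $C_3=C_3(a,b)$. These sets decrease in $n$ when $C_3\delta<1$. Let $\Gamma_j$ be the sum of $1+e_t^2$ over $t<2^{j+1}$ with $x_t\in S^*_{2^j}$. Then $\mathcal E\Gamma_j^{r/2}\le C2^{jC_3\delta}$, so eventually $\Gamma_j\le2^{4jC_3\delta/r}$. This proves (5.8).

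Next put

$$A_t^\pm=|\psi(e_t\pm2\eta/3)-\psi(e_t\pm\eta/3)| .$$

By S2 there is $\eta_0>0$ such that both variables have positive mean for $0<\eta\le\eta_0$. Choose $c_\eta>0$ with $P(A_t^\pm\ge c_\eta)\ge4c_\eta$. Call $I_k$ *$\eta$-full* if, for each sign, it contains at least $c_\eta n_k$ observations with $A_t^\pm\ge c_\eta$.

Let $2^j\le n<2^{j+1}$. If $I_k$ is not $\eta$-full, then for one sign its count among the first $2^j$ observations is less than half the mean. Call such a count deficient. By Chernoff's bound, a count is deficient with probability at most $\pi_k=\exp(-c_\eta2^j\mu_k/2)$. Only $O(j)$ values of $N$ occur for these $n$. Hence, for each fixed $\eta$, all cells with $n_k\ge\log^2n$ are eventually $\eta$-full. This includes all cells of $G$.

For $\eta=\eta_0$ and $h>1/2$, (3.1) and P2 give

$$\sum_k\pi_k\le2\sum_{k\ge1}\exp[-c\,(k/j)^{2h-1}/c_0]\le Cc_0^{1/(2h-1)}j,$$

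where $C$ does not depend on $c_0$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). So the mean of a product of nonnegative decreasing functions of distinct counts is at most the product of the means. The number $L'$ of deficient counts for one sign thus satisfies $\mathcal Ee^{L'}\le\exp(2\sum\pi_k)$.

Choose $c_0$ so small that $2\sum\pi_k\le\beta\delta j/200$. Then $P(L'>\beta\delta j/100)\le e^{-\beta\delta j/200}$, and the Borel–Cantelli lemma shows that

$$\text{at most }L=\lceil(\beta\delta/30)\log n\rceil\text{ cells are not }\eta_0\text{-full.}\tag{5.9}$$

If $h=1/2$, all cells lie in $G$ and (5.9) is immediate.

*Step 4: comparison.* Let $q=\hat g_{n,p}-\tilde g$, $q_t=q(x_t)$, and $\tilde e_t=e_t-\tilde f(x_t)$. Fix $\eta\le\eta_0$, and take $n$ so large that $\|\tilde f\|_\infty<\eta/3$. For $x_t\in G$, monotonicity of $\psi$ gives

$$\rho(\tilde e_t-q_t)-\rho(\tilde e_t)+\psi_tq_t=\int_0^{q_t}[\psi_t-\psi(\tilde e_t-u)]\,du\ge A_t^\mp(|q_t|-\eta)_+,$$

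where the upper sign applies if $q_t>0$. For $x_t\in S$, (5.4) gives

$$\rho(\tilde e_t-q_t)-\rho(\tilde e_t)\ge c|q_t|-C(1+e_t^2).$$

The sum of $\rho(\tilde e_t-q_t)-\rho(\tilde e_t)$ over all $t$ is nonpositive, and $q$ has constant sign on any cell with $[q]_k>0$. Put

$$Z_\eta=\sum_{k\ \eta\text{-full}}\mu_k([q]_k-\eta)_+ .$$

Adding the inequalities, and using (5.7) with $v=q$ and then (5.8), we obtain

$$Z_\eta\le C_\eta\Big[n^{C_2\delta-1}+\xi\int_S|q|\,d\mu\Big].\tag{5.10}$$

First take $\eta=\eta_0$, and write $Z=Z_{\eta_0}$. On a full cell,

$$[q]_k\le\eta_0+Z/\mu_k\le C(1+nZ)\log^{2h}n .$$

By (5.9) and Lemma 3.1(iii), $\|q\|_\infty$ is at most $2e^{8L}\le Cn^{4\beta\delta/15}$ times this bound. The cells that are not full have total measure at most $Ln^{-1}\log^2n$. Hence

$$\|q\|_\infty+n\sum_k\mu_k([q]_k-\eta_0)_+\le n^{\beta\delta/3}(1+nZ).\tag{5.11}$$

Lemma 3.1(ii) now gives

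$$\int_S|q|\,d\mu\le C\mu(S)+Cn^{\beta\delta/3}(Z+1/n).$$

Since $\xi n^{\beta\delta/3}\to0$, the term in $Z$ can be absorbed on the left of (5.10). Thus $nZ\le Cn^{C_2\delta}$, and (5.11) gives $\|q\|_\infty\le n^{(C_2+1)\delta}$.

Return to (5.10) with any fixed $\eta\le\eta_0$. The cells that are not $\eta$-full lie in $S$, and $\mu(S)\|q\|_\infty\le Cn^{(2C_2+1)\delta-1}$. By Lemma 3.1(ii),

$$\int(|q|-C_1\eta)_+\,d\mu\le C_\eta\,n^{(2C_2+1)\delta-1}.$$

Choose $\delta$ with $(2C_2+1)\delta<\epsilon$. Since $\|\tilde f\|_\infty\to0$, the last two bounds on $q$ show that $\hat g_{n,p}$ eventually satisfies (3.3) for every $\eta$.

Finally, Lemma 5.1 and (3.2) give a score at $\hat g_{n,p}$ for which $T=\hat g_{n,p}$. The Corollary completes the proof. ∎

PROOF OF THEOREM 3.7. By symmetry assume $a=h$. Let $p\le p_n$ be the least integer satisfying the stated lower bound. Put

$$\vartheta_0=\frac{60\log n}p,\qquad x_0=\sin^2(\vartheta_0/2),\qquad L=\lfloor\log n\rfloor .$$

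The expected number of design points in $[0,x_0]$ is at most $Cn\vartheta_0^{2h}$, which is at most $\frac12\log n$ if $C_0$ is large. With probability tending to one there are then at most $L$ such points. We condition on such a design.

Let $d=\lfloor p/(3L)\rfloor\ge p/(4L)$, let $\vartheta_t$ be the angle of $x_t$, and let $W$ be the Chebyshev polynomial of degree $\lfloor p/2\rfloor$. Define

$$v_0(x)=W\Big(\frac{1-x}{1-x_0}\Big)\prod_{x_t\le x_0}\frac{\cos d\vartheta-\cos d\vartheta_t}2 .$$

Then $v_0\in\mathcal P_p$, and $|v_0(x_t)|\le1$ for all $t$.

At the imaginary point $\vartheta=2\sqrt{-1}/d$, each factor of the product exceeds one. There $x<0$, so the argument of $W$ is at least $1+x_0\ge\cosh\sqrt{x_0}$. Hence, for large $n$,

$$v_0\ge\tfrac12\exp(\lfloor p/2\rfloor\sqrt{x_0})\ge n^{14}$$

at that point. A trigonometric polynomial of degree at most $p$ is bounded there by $e^{2p/d}\le n^8$ times its supremum on the real line. So $\|v_0\|_\infty\ge n^6$, and Lemma 3.1(i) gives $\|v_0\|\ge n^5$. Put $v=v_0/n^3$.

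For $0\le j\le n$, let $\mathcal A_j$ be the event that every minimizer lies within distance $n$ of $g^o-jv$ in $\|\cdot\|$. Minimizers exist and $\|v\|\ge n^2$, so these events are disjoint. Adding $jv(x_t)$ to each $y_t$ translates the minimizers by $jv$. Since the error density has bounded variation, it changes the law of the data by at most $C\sum_t|jv(x_t)|\le C/n$ in total variation. Thus $P(\mathcal A_j)\ge P(\mathcal A_0)-C/n$. Summing over $j$ gives $P(\mathcal A_0)\le(C+1)/n$. ∎

## APPENDIX

PROOF OF LEMMA 3.1. Part (i) uses the decomposition of Pollard (1948). Part (ii) uses the maximal function of Peetre (1975), and is related to the weighted inequalities of Mastroianni and Totik (2000). Part (iii) is a discrete inequality of the type studied by Coppersmith and Rivlin (1992) and Rakhmanov (2007).

(i) Let $P_j^{(a',b')}$ denote the classical Jacobi polynomials. Theorem 7.32.2 of Szegő (1975) states that, for $j\ge1$ and $0\le\vartheta\le\pi/2$,

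$$|P_j^{(a',b')}(\cos\vartheta)|\le Cj^{-1/2}(\vartheta+1/j)^{-a'-1/2}.\tag{A.1}$$

A symmetric bound holds on $[\pi/2,\pi]$. Put

$$W_p(x)=(\sqrt x+1/p)^{1/2-a}(\sqrt{1-x}+1/p)^{1/2-b}.$$

Since $\varphi_j$ is $P_{j-1}^{(a-1,b-1)}(1-2x)$ times a constant of order $j^{1/2}$, we have $|\varphi_j|\le CW_j$. Summation gives $K_p(x,x)\le CpW_p^2(x)$. Moreover $pW_p^2\approx1/\mu_k$ on $I_k$, and $W_{jp}\le Cj^{h-1/2}W_p$. This proves the diagonal bound. By the Cauchy–Schwarz inequality, it also proves the other bound when $|k-i|\le1$.

Szegő's formula (4.5.7), with the formula for the derivative of a Jacobi polynomial, gives $\varphi_p=A_p\varphi_{p+1}+\chi_p$. Here $A_p$ is an affine function with bounded coefficients, and

$$\chi_p(x)=O(p^{1/2})\,x(1-x)P_{p-1}^{(a,b)}(1-2x).$$

By (A.1), $|\chi_p|\le CW_p\sin\vartheta$. The Christoffel–Darboux formula expresses $K_p(x,x')$ as a bounded multiple of

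$$\frac{\varphi_{p+1}(x)\varphi_p(x')-\varphi_p(x)\varphi_{p+1}(x')}{x-x'} .$$

Substituting for $\varphi_p$ gives

$$|K_p(x,x')|\le CW_p(x)W_p(x')\Big[1+\frac{\sin\vartheta+\sin\vartheta'}{|\cos\vartheta-\cos\vartheta'|}\Big]\le\frac{CW_p(x)W_p(x')}{|\vartheta-\vartheta'|},$$

because the fraction in brackets equals $\cot(|\vartheta-\vartheta'|/2)$. This is the required bound when $|k-i|\ge2$.

(ii) Regard $v$ as an even trigonometric polynomial on $\mathbb R$. Let $\chi$ be a Schwartz function whose Fourier transform is one on $[-1,1]$. Then

$$v'(\vartheta)=p\int v(\vartheta-u/p)\chi'(u)\,du.\tag{A.2}$$

Fix $\vartheta$ in the $k$th interval, and let $\vartheta^*$ maximize $|v(u)|(1+p|u-\vartheta|)^{-D-2}$ over $u\in\mathbb R$. By evenness and periodicity we may take $\vartheta^*\in[0,\pi]$, say in the $i$th interval. Then

$$|v(u)|\le|v(\vartheta^*)|(1+p|u-\vartheta^*|)^{D+2}\quad\text{for all }u.$$

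By (A.2), $|v'|\le C'p|v(\vartheta^*)|$ within $1/p$ of $\vartheta^*$, where $C'$ depends only on $D$. Set $M=2\pi\max(C',2)$. Then $[v]_i\ge|v(\vartheta^*)|/2$, and so

$$|v(\vartheta)|\le2[v]_i(1+p|\vartheta-\vartheta^*|)^{-D-2}\le C_1[v]_i(1+|k-i|)^{-D-2}.$$

This is the first assertion. It implies

$$|v|_k^2\le C_1^2\sum_i\frac{[v]_i^2}{(1+|k-i|)^{D+2}},\qquad(|v|_k-C_1\eta)_+\le C_1\sum_i\frac{([v]_i-\eta)_+}{(1+|k-i|)^{D+2}} .$$

Multiply by $\mu_k$, sum over $k$, and use (3.1).

(iii) Choose an angle $\vartheta_i$ in each exceptional cell. Put $d=\lfloor p/L\rfloor\ge p/(2L)$ and

$$U(\vartheta)=v(\vartheta)\prod_i\frac{\cos d\vartheta-\cos d\vartheta_i}2 .$$

Then $U$ has degree at most $2p$, and $[U]_k\le1$ for every $k$. Bernstein's inequality for derivatives gives $\|U\|_\infty\le1+(2\pi p/N)\|U\|_\infty$, so $\|U\|_\infty\le2$.

On the lines $|\mathrm{Im}\,\vartheta|=2/d$ we therefore have $|U|\le2e^{4p/d}\le2e^{8L}$. On the same lines $|\cos d\vartheta|\ge\sinh2>3$, so each factor of the product has modulus at least one. Hence $|v|\le2e^{8L}$ on these lines. Since $v$ is periodic, the maximum principle carries the bound to the real axis. ∎
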